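\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\e}{\epsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\dto}{\overset{d}{\longrightarrow}}

\title{A Short Proof of Asymptotic Normality\\ for Welfare and Value Functionals\\ under Optimal Treatment Assignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A value functional integrates a known weight over the set where the conditional average treatment effect is nonnegative. Chen, Chen and Gao (2025) show that its sieve plug-in estimator is asymptotically normal with variance of order $K^{1/d}/n$, for $K$ sieve terms and $d$ covariates. Their proof rests on a companion theory of integrals over moving submanifolds. We give a short, self-contained proof that uses no differential geometry. One integration by parts relates the value functional to a welfare functional and gives the linearization error in closed form. The order of the variance follows from Fubini's theorem and one test function. The same lemmas give the $\sqrt n$ limit theory for the welfare functional. We state all regularity conditions explicitly and show that those on the weight cannot be dropped.
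\end{abstract}

\section{Introduction}

This paper gives an elementary derivation of the limit theory for plug-in estimators of what a first-best treatment rule achieves.

We observe independent copies of an outcome $Y$, a treatment $D\in\{0,1\}$ and covariates $X\in\mathbb R^d$. Put $\mu_0(x,a):=\E[Y\mid X=x,D=a]$. When treatment is unconfounded, the conditional average treatment effect (CATE) equals $h_0(x):=\mu_0(x,1)-\mu_0(x,0)$, and the first-best rule treats the set $\Omega_0:=\{h_0\ge0\}$. For a known target density $f$ and a known function $v_0$, the \emph{welfare} and \emph{value} functionals are
\[
W(h):=\int[h]_+\,f\,dx,\qquad V(h):=\int\ind\{h\ge0\}\,w\,dx,\qquad w:=v_0f .
\]

Let $\hat h$ be a series estimator of $h_0$ with about $K$ terms. The principal result of \citet[henceforth CCG]{CCG}, their Theorem 3, is that
\begin{equation}\label{eq:goal}
\frac{\sqrt n\,\bigl(V(\hat h)-V(h_0)\bigr)}{\sigma_{V,n}}\dto\cN(0,1),\qquad \sigma_{V,n}^2\asymp K^{1/d}.
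\end{equation}
The difficulty lies in two places. One must bound the error made in linearizing $V$, and one must find the order of the variance of the linear term.

For the first task, take a vector field $F$ with $F\cdot\nabla h_0=w$ near $\{h_0=0\}$. There,
\[
\ind\{h\ge0\}\,w=F\cdot\nabla[h]_+-\ind\{h\ge0\}\,F\cdot\nabla(h-h_0).
\]
After an integration by parts, the first term on the right is a welfare functional, whose expansion is a pointwise identity. The second term already carries a small factor. This yields an exact formula for the remainder, and the estimated level set $\{\hat h=0\}$ never has to be described.

For the second task, we write the derivative of $V$ as a limit of averages over the bands $\{|h_0|\le t\}$. Integrating along coordinate lines bounds the variance from above. A tent function on a band of width proportional to $K^{-1/d}$ bounds it from below.

We obtain \eqref{eq:goal} in every dimension, for the same estimator as CCG and under the same condition on the estimation error. Remarks \ref{rem:compare} and \ref{rem:needed} compare the remaining hypotheses. Beyond textbook facts, the only result we quote is a law of large numbers for Gram matrices. We also treat the welfare functional (CCG's Theorem 1). We do not treat the variants in which $f$ is replaced by the empirical distribution.

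\subsubsection*{Closely Related Literature}

CCG deduce \eqref{eq:goal} from \citet{CG}, which contains the only earlier proof we know. That paper differentiates $V$ with the calculus of moving submanifolds. It finds the order of the variance by decomposing the tensor-product basis along the submanifold and applying a frame condition. We replace both steps and use no result from either paper. Geometric methods also underlie the Hadamard derivatives in \citet{CFL} and \citet{FHN}, and the analysis of surface integrals in \citet{Qiao}.

Several of our ingredients are known. \citet{Uryasev} writes the derivative of a probability function as a volume integral plus a surface integral, and our formula \eqref{eq:L} is of that type. Integration by parts against $\nabla h_0/\norm{\nabla h_0}^2$ is also the usual route to density formulas in Malliavin calculus \citep[Section 2.1]{Nualart}. \citet{MG} use a different link between the two functionals, integrating a sublevel probability over its threshold. The quadratic bound for welfare is the margin argument of \citet{AT}; see \citet{LvdL} for its use with treatment rules. Lemma \ref{lem:clt} is the standard series argument \citep{Newey,BCCK,CC}. Lemma \ref{lem:spline} is essentially due to \citet{Huang}, and we prove it with the band-matrix idea of \citet{Demko}. What we have not seen elsewhere is the proof of \eqref{eq:goal} through the exact remainder \eqref{eq:exact} and the two variance bounds just described.

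Section \ref{sec:setup} contains the assumptions and three lemmas. Sections \ref{sec:W} and \ref{sec:V} state the results for welfare and value. Appendix \ref{app:main} proves them, and Appendix \ref{app:spline} checks the sieve conditions for B-splines.

\section{Model Setup and Functional Expansions}\label{sec:setup}

\subsection{The Model and the Sieve First Stage}

The covariates lie in a rectangle, which we rescale to $\cX=[0,1]^d$. Write
\[
Z:=(X,D),\quad \e:=Y-\mu_0(Z),\quad \cM:=\{x\in\cX:h_0(x)=0\},\quad B_t:=\{x\in\cX:|h_0(x)|\le t\}.
\]
The norm $\norm{\cdot}_2$ refers to Lebesgue measure on $\cX$, and $\norm\cdot_\infty$ is the supremum norm (the essential supremum for gradients). The inner product and norm of $L^2$ under the law of $Z$ are $\langle\cdot,\cdot\rangle_P$ and $\norm\cdot_P$. Positive constants $c,C$ do not depend on $n$ and may change from line to line.

\begin{assumption}[Model]\label{as:model}\leavevmode
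\begin{itemize}
\item[(a)] The data $(Y_i,Z_i)_{i=1}^n$ are i.i.d. The density $f_0$ of $X$ is bounded away from $0$ and $\infty$ on $\cX$, and $p_0(x):=\E[D\mid X=x]$ is bounded away from $0$ and $1$.
\item[(b)] Both $\mu_0(\cdot,0)$ and $\mu_0(\cdot,1)$ are H\"older smooth of order $s>1$ on $\cX$.
\item[(c)] $\inf_z\E[\e^2\mid Z=z]>0$, and $\sup_z\E[\e^2\ind\{|\e|>t\}\mid Z=z]\to0$ as $t\to\infty$.
\end{itemize}
\end{assumption}

\begin{assumption}[Functional]\label{as:fun}
The density $f$ is supported in $\cX$, the ratio $\lambda:=f/f_0$ is bounded, and $\nabla h_0\ne0$ on $\cM$.
\end{assumption}

Let $K=K_n\to\infty$ and $J:=K^{1/d}$. In arm $a\in\{0,1\}$, let $\hat\mu(\cdot,a)$ be the least squares fit of $Y_i$ on a nonrandom finite-dimensional space $\cS_a=\cS_{a,n}$ of Lipschitz functions of $X_i$. Set $\hat h:=\hat\mu(\cdot,1)-\hat\mu(\cdot,0)$. Let $\tilde\mu$ be the same fit with $\mu_0(Z_i)$ in place of $Y_i$. Both fits belong to $\cS:=\{\nu:\nu(\cdot,a)\in\cS_a\text{ for }a=0,1\}$.

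\begin{assumption}[Sieve]\label{as:sieve}
$K\log K/n\to0$, and for $a=0,1$:
\begin{itemize}
\item[(a)] $\cS_a$ is a tensor product of $d$ univariate spaces whose elements obey $\norm\varphi_\infty^2\le CJ\int_0^1\varphi^2$.
\item[(b)] For every Lipschitz $u$ there is $u_n\in\cS_a$ with $\norm{u_n-u}_\infty\le C\norm{\nabla u}_\infty/J$ and $\norm{u_n}_2\le C\norm u_2$, where $C$ does not depend on $u$.
\end{itemize}
\end{assumption}

B-splines, the first stage used by CCG, satisfy (a) and (b) by Lemma \ref{lem:spline} below.

\subsection{Functional Derivatives via Integration by Parts}

The first lemma says that bands around $\cM$ are thin. For continuous $g$ on $\cX$, define
\[
N(g):=\sum_{j=1}^d\int\max_{x_j}|g(x)|\,dx_{-j}\ \le\ d\,\norm g_\infty ,
\]
where $x_{-j}$ collects the coordinates other than $x_j$. For $d=1$, read $N(g)=\norm g_\infty$.

\begin{lem}[Bands]\label{lem:band}
Under Assumptions \ref{as:model} and \ref{as:fun} there are $t_0,c_0,C>0$ such that $\norm{\nabla h_0}\ge c_0$ on $B_{t_0}$ and
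\[
\int_{B_t}|g|\,dx\le Ct\,N(g)\qquad\text{for all continuous $g$ and all }0<t\le t_0 .
\]
In particular, $B_t$ has volume at most $Ct$.
\end{lem}

Given $h$, put
\[
g:=h-h_0,\qquad\Delta:=\ind\{h\ge0\}-\ind\{h_0\ge0\}.
\]
Wherever $\Delta\neq0$, zero lies between $h$ and $h_0$, so
\begin{equation}\label{eq:flip}
|h|\le\norm g_\infty\quad\text{and}\quad|h_0|\le\norm g_\infty\qquad\text{on }\{\Delta\ne0\}.
\end{equation}
Since $[h]_+=\ind\{h\ge0\}h$, we also have the pointwise identity
\begin{equation}\label{eq:relu}
[h]_+-[h_0]_+=\ind_{\Omega_0}\,g+\Delta\cdot h .
\end{equation}
Integrating \eqref{eq:relu} against $f$ expands $W$. To expand $V$ we integrate it against a different measure, which requires the following conditions. Here $dS$ is ordinary area on the faces of a rectangle (counting measure if $d=1$).

\begin{assumption}[Regularity near the Level Set]\label{as:reg}
The weight $w$ is integrable and vanishes outside a closed rectangle $T\subseteq\cX$, possibly $\cX$ itself. After decreasing $t_0$ if necessary:
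\begin{itemize}
\item[(a)] $\nabla h_0$ is Lipschitz.
\item[(b)] On $T\cap B_{t_0}$, $w$ agrees with a Lipschitz function $\bar w$ defined on $\cX$.
\item[(c)] $\int_{\partial T\cap B_t}|w|\,dS\le Ct$ for $0<t\le t_0$.
\item[(d)] $w(x_0)\ne0$ at some $x_0\in\cM$ in the interior of $T$.
\end{itemize}
\end{assumption}

Part (c) holds if $\cM$ avoids $\partial T$, or if $w=0$ on $\partial T$. It also holds if $\cM$ meets the faces of $T$ transversally, by Lemma \ref{lem:band} applied to each face.

Let $\mathbf n$ be the outer normal of $T$. Define a Lipschitz vector field and a finite signed measure by
\[
F:=\frac{\bar w\,\nabla h_0}{\max(\norm{\nabla h_0}^2,c_0^2)},\qquad
dm:=(F\cdot\mathbf n)\,dS\big|_{\partial T}-(\operatorname{div}F)\,dx\big|_T .
\]
Then $F\cdot\nabla h_0=w$ on $T\cap B_{t_0}$. Integration by parts in each coordinate gives
\begin{equation}\label{eq:ibp}
\int_TF\cdot\nabla u\,dx=\int u\,dm\qquad\text{for every Lipschitz }u .
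\end{equation}
Finally, for Lipschitz $g$ set
\begin{equation}\label{eq:L}
L[g]:=\int_{\Omega_0}g\,dm-\int_{T\cap\Omega_0}F\cdot\nabla g\,dx .
\end{equation}

\begin{lem}[Exact Expansion]\label{lem:exact}
Let Assumptions \ref{as:model}, \ref{as:fun} and \ref{as:reg}(a)--(c) hold, and let $g$ be Lipschitz. If $\norm g_\infty\le t_0$, then $h=h_0+g$ satisfies
\begin{equation}\label{eq:exact}
V(h)-V(h_0)-L[g]=\int\Delta\cdot h\,dm-\int_T\Delta\cdot(F\cdot\nabla g)\,dx ,
\end{equation}
and therefore
\begin{equation}\label{eq:rem}
\bigl|V(h)-V(h_0)-L[g]\bigr|\le C\norm g_\infty\bigl(\norm g_\infty+\norm{\nabla g}_\infty\bigr).
\end{equation}
Moreover, whatever the size of $g$,
\begin{equation}\label{eq:band}
L[g]=\lim_{t\downarrow0}\frac1{2t}\int_{B_t}g\,w\,dx,\qquad\text{so that}\qquad|L[g]|\le C\,N(g).
\end{equation}
\end{lem}

By \eqref{eq:rem}, $L$ is the pathwise derivative of $V$ at $h_0$. CCG write this derivative as the Hausdorff integral $\int_{\cM}gw\norm{\nabla h_0}^{-1}d\mathcal H^{d-1}$ and use the limit in \eqref{eq:band} to compute it numerically. We do not need the Hausdorff form.

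\subsection{Linear Functionals of the First Stage}

One probabilistic lemma serves for both functionals.

\begin{lem}[Series Limit Theorem]\label{lem:clt}
Let Assumptions \ref{as:model} and \ref{as:sieve} hold. Let $\nu_n\in\cS$ be nonrandom and nonzero, and put $\sigma_n^2:=\E[\nu_n(Z)^2\e^2]$. Then $\sigma_n\asymp\norm{\nu_n}_P$ and
\[
\frac{\sqrt n\,\langle\nu_n,\hat\mu-\tilde\mu\rangle_P}{\sigma_n}=\frac1{\sigma_n\sqrt n}\sum_{i=1}^n\nu_n(Z_i)\e_i+o_p(1)\dto\cN(0,1).
\]
\end{lem}

\section{Inference on the Welfare Functional}\label{sec:W}

The derivative of $W$ is represented by the bounded function
\[
\nu^*(x,a):=\ind_{\Omega_0}(x)\,\lambda(x)\left(\frac a{p_0(x)}-\frac{1-a}{1-p_0(x)}\right).
\]

\begin{thm}[Welfare Functional]\label{thm:W}
Let Assumptions \ref{as:model} and \ref{as:fun} hold. For any estimator with $\norm{\hat\mu-\mu_0}_\infty=o_p(n^{-1/4})$,
\begin{equation}\label{eq:Wlin}
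W(\hat h)-W(h_0)=\langle\nu^*,\hat\mu-\mu_0\rangle_P+o_p(n^{-1/2}).
\end{equation}
If in addition $\hat\mu$ is the sieve estimator and Assumption \ref{as:sieve} holds, then, with $\beta_n:=\langle\nu^*,\tilde\mu-\mu_0\rangle_P$,
\[
\sqrt n\bigl(W(\hat h)-W(h_0)-\beta_n\bigr)=\frac1{\sqrt n}\sum_{i=1}^n\nu^*(Z_i)\e_i+o_p(1)\dto\cN\bigl(0,\E[\nu^*(Z)^2\e^2]\bigr).
\]
\end{thm}

\begin{rem}
The expansion in CCG's Theorem 1 has no $\beta_n$, so for the sieve estimator it holds exactly when $\beta_n=o_p(n^{-1/2})$. For the B-splines of Lemma \ref{lem:spline}, $\sqrt nK^{-s/d}\to0$ suffices. The $o_p(n^{-1/4})$ rate alone cannot give the expansion for an arbitrary estimator. Adding $n^{-1/3}$ to $\hat\mu(\cdot,1)$ preserves that rate but shifts \eqref{eq:Wlin} by $n^{-1/3}\int_{\Omega_0}f$.
\end{rem}

\section{Inference on the Value Functional}\label{sec:V}

Define the sieve Riesz representer $\nu_n^*\in\cS$ and the sieve variance by
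\[
\langle\nu_n^*,\nu\rangle_P=L\bigl[\nu(\cdot,1)-\nu(\cdot,0)\bigr]\quad\text{for all }\nu\in\cS,\qquad
\sigma_{V,n}^2:=\E\bigl[\nu_n^*(Z)^2\e^2\bigr].
\]
Write $r_n:=\sqrt{K^{1/d}/n}$.

\begin{assumption}[Rates]\label{as:rate}\leavevmode
\begin{itemize}
\item[(a)] Undersmoothing: $\norm{\tilde\mu-\mu_0}_\infty=o_p(r_n)$.
\item[(b)] Estimation error: $\norm{\hat\mu-\mu_0}_\infty\norm{\nabla_x(\hat\mu-\mu_0)}_\infty=o_p(r_n)$.
\end{itemize}
\end{assumption}

\begin{thm}[Value Functional; Theorem 3 of CCG]\label{thm:V}
Under Assumptions \ref{as:model}--\ref{as:rate},
\[
\frac{\sqrt n\,\bigl(V(\hat h)-V(h_0)\bigr)}{\sigma_{V,n}}\dto\cN(0,1)\qquad\text{and}\qquad\sigma_{V,n}^2\asymp K^{1/d}.
\]
\end{thm}

For B-splines, Assumptions \ref{as:sieve} and \ref{as:rate}(a) reduce to growth conditions on $K$.

\begin{lem}[B-splines]\label{lem:spline}
Let Assumption \ref{as:model} hold and $K\log K/n\to0$. Let each $\cS_a$ be spanned by tensor-product B-splines of fixed order greater than $s$, with simple interior knots whose spacings are $\asymp1/J$. The two arms may use different knots. Then Assumption \ref{as:sieve} holds and $\norm{\tilde\mu-\mu_0}_\infty=O_p(K^{-s/d})$. In particular, Assumption \ref{as:rate}(a) holds if $nK^{-(2s+1)/d}\to0$.
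\end{lem}

\begin{rem}[Comparison of Hypotheses]\label{rem:compare}
Our Assumptions \ref{as:model}(b), \ref{as:fun}, \ref{as:reg}(a) and \ref{as:rate}(b) correspond to CCG's Assumptions 1(c), 2(b)(c), 4(a) and 4(b). CCG import their other conditions by number from \citet{CG}. That paper has since been revised, and we have not compared our list word for word with the version they cite. We instead state the conditions in full. For splines, Assumptions \ref{as:model}, \ref{as:sieve} and \ref{as:rate}(a) ask no more, in each arm, than the standard conditions for asymptotic normality of a \emph{linear} functional with this variance \citep{CC}. The remaining conditions, Assumption \ref{as:reg}(b)--(d), concern the weight. CCG require in their text that the weight not vanish on $\cM$, and they leave the regularity conditions for their Leibniz rule unspecified.
\end{rem}

\begin{rem}[The Conditions on the Weight Cannot Be Dropped]\label{rem:needed}
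Without (d), $w$ may vanish near $\cM$, and then $V(\hat h)=V(h_0)$ with probability tending to one.

Without (b), take $h_0=x_1-\frac12$ and $w=\ind\{x_1\ge\frac12\}$. Then $V(h)\le V(h_0)$ for every $h$, which excludes a standard normal limit.

Without (c), take $d=1$, $h_0=x(\frac12-x)$, $w=1$, and B-splines satisfying Assumption \ref{as:rate}. Put $g=\hat h-h_0$. By Lemma \ref{lem:clt}, the pair $(g(0),g(\frac12))/r_n$ is tight, and its subsequential limits are centered normal with nondegenerate marginals. Assumption \ref{as:rate}(b) then forces $\norm{g'}_\infty=o_p(1)$. Locating the zeros of $\hat h$ gives
\[
V(\hat h)-V(h_0)=2g(\tfrac12)-2[-g(0)]_++o_p(r_n).
\]
After division by $r_n$, every subsequential limit has negative mean.
\end{rem}

\appendix

\section{Main Proofs}\label{app:main}

We quote two facts.
\begin{itemize}
\item[(F1)] If $h$ is Lipschitz, then $\nabla h=0$ a.e.\ on $\{h=0\}$, and $\nabla[h]_+=\ind\{h\ge0\}\nabla h$ a.e.\ \citep[Theorem 4.4]{EG}.
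\item[(F2)] Let $b(Z_i)\in\mathbb R^{k_n}$, $k_n\ge2$, be i.i.d.\ with $\E[bb']=I$ and $\norm b\le\zeta_n$. If $\zeta_n^2\log k_n/n\to0$, then $n^{-1}\sum_ib(Z_i)b(Z_i)'-I$ is $o_p(1)$ in spectral norm \citep[Lemma 2.1]{CC}.
\end{itemize}
We also record two consequences of the assumptions. Applying Assumption \ref{as:sieve}(a) in one coordinate (followed by Cauchy--Schwarz), or in all coordinates in turn, gives
\begin{equation}\label{eq:sieve}
N(g)\le C\sqrt J\,\norm g_2\quad\text{and}\quad\norm g_\infty\le C\sqrt K\,\norm g_2\qquad\text{for }g\in\cS_a .
\end{equation}
Assumption \ref{as:model}(a) gives
\begin{equation}\label{eq:norms}
\norm\nu_P\asymp\norm{\nu(\cdot,0)}_2+\norm{\nu(\cdot,1)}_2 .
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:band}]
Cover the compact set $\cM$ by finitely many rectangles, relatively open in $\cX$, on each of which some partial derivative satisfies $|\partial_jh_0|\ge c_0>0$. Off their union, $|h_0|$ is bounded away from zero, so they cover $B_{t_0}$ for some $t_0>0$. In such a rectangle, $h_0$ is monotone along each segment parallel to the $j$th axis, with absolute slope at least $c_0$. The segment therefore meets $B_t$ in length at most $2t/c_0$. Bound $|g|$ by $\max_{x_j}|g|$, integrate over $x_{-j}$, and sum over the rectangles.
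\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:exact}]
Let $u:=[h]_+-[h_0]_+$. By \eqref{eq:relu} and (F1),
\[
u=\ind_{\Omega_0}g+\Delta\cdot h,\qquad
\nabla u=\ind_{\Omega_0}\nabla g+\Delta\cdot(\nabla g+\nabla h_0)\quad\text{a.e.}
\]
Insert these into \eqref{eq:ibp}:
\[
\int_{T\cap\Omega_0}F\cdot\nabla g\,dx+\int_T\Delta\cdot(F\cdot\nabla g)\,dx+\int_T\Delta\cdot(F\cdot\nabla h_0)\,dx
=\int_{\Omega_0}g\,dm+\int\Delta\cdot h\,dm .
\]
By \eqref{eq:flip}, $\Delta$ vanishes off $B_{\norm g_\infty}\subseteq B_{t_0}$. Hence the third integral equals $\int\Delta\cdot w\,dx=V(h)-V(h_0)$, which proves \eqref{eq:exact}.

The function $\operatorname{div}F$ is bounded, and $\norm F\le|w|/c_0$ on $T\cap B_{t_0}$. Lemma \ref{lem:band} and Assumption \ref{as:reg}(c) thus give
\begin{equation}\label{eq:margin}
\operatorname{vol}(B_t)+|m|(B_t)\le Ct\qquad(0<t\le t_0).
\end{equation}
The two integrands in \eqref{eq:exact} vanish off $B_{\norm g_\infty}$. The first is at most $\norm g_\infty$ in absolute value by \eqref{eq:flip}, and the second is at most $C\norm{\nabla g}_\infty$. This proves \eqref{eq:rem}.

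Next let $\theta_t:=([h_0+t]_+-[h_0-t]_+)/(2t)$, so that $\nabla\theta_t=\ind_{B_t}\nabla h_0/(2t)$ a.e. For $t\le t_0$, \eqref{eq:ibp} with $u=g\theta_t$ reads
\[
\frac1{2t}\int_{B_t}gw\,dx=\int g\,\theta_t\,dm-\int_T\theta_t\,F\cdot\nabla g\,dx .
\]
We have $0\le\theta_t\le1$, and $\theta_t\to\ind_{\Omega_0}$ off $\cM$ as $t\downarrow0$. By \eqref{eq:margin}, $\cM$ is null for both measures. Dominated convergence gives the limit in \eqref{eq:band}. The bound in \eqref{eq:band} follows from Lemma \ref{lem:band}, because $w$ is bounded on $B_{t_0}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:clt}]
Assumption \ref{as:model}(c) gives $c\le\E[\e^2\mid Z]\le C$, so $\sigma_n\asymp\norm{\nu_n}_P$. Let $b$ be a $\langle\cdot,\cdot\rangle_P$-orthonormal basis of $\cS$, and write $\nu_n=\ell'b$, so that $\norm\ell\asymp\sigma_n$. By \eqref{eq:sieve} and \eqref{eq:norms}, $\sup_z\norm{b(z)}^2\le CK$, and hence $\dim\cS=\E\norm{b(Z)}^2\le CK$. By (F2),
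\begin{equation}\label{eq:gram}
\norm{\hat G-I}=o_p(1),\qquad\hat G:=\frac1n\sum_ib(Z_i)b(Z_i)' .
\end{equation}
On the event that $\hat G$ is invertible,
\[
\sqrt n\,\langle\nu_n,\hat\mu-\tilde\mu\rangle_P=\frac1{\sqrt n}\sum_i\nu_n(Z_i)\e_i+\ell'(\hat G^{-1}-I)\frac1{\sqrt n}\sum_ib(Z_i)\e_i .
\]
Given $Z_1,\dots,Z_n$, the last term has second moment at most $C\norm{\hat G}\,\norm{\hat G^{-1}-I}^2\norm\ell^2=o_p(\sigma_n^2)$. It is therefore $o_p(\sigma_n)$. Since $|\nu_n|\le C\sqrt K\sigma_n$, for each $\eta>0$,
\[
\sigma_n^{-2}\,\E\bigl[\nu_n^2\e^2\ind\{|\nu_n\e|>\eta\sigma_n\sqrt n\}\bigr]
\le C\sup_z\E\bigl[\e^2\ind\{|\e|>c\eta\sqrt{n/K}\}\mid Z=z\bigr]\to0 .
\]
So Lindeberg's theorem applies to the first term.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:W}]
Take $h=\hat h$ and integrate \eqref{eq:relu} against $f$:
\[
W(\hat h)-W(h_0)=\int_{\Omega_0}(\hat h-h_0)f\,dx+\int\Delta\cdot\hat h\,f\,dx .
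\]
Conditioning on $X$ shows that the first integral is $\langle\nu^*,\hat\mu-\mu_0\rangle_P$. Since $f$ is bounded, \eqref{eq:flip} and Lemma \ref{lem:band} bound the second by $C\norm{\hat h-h_0}_\infty^2$ whenever $\norm{\hat h-h_0}_\infty\le t_0$. This proves \eqref{eq:Wlin}.

The second claim is trivial if $\norm{\nu^*}_P=0$. Otherwise let $\nu_n$ be the orthogonal projection of $\nu^*$ on $\cS$, so that $\langle\nu^*,\hat\mu-\mu_0\rangle_P=\beta_n+\langle\nu_n,\hat\mu-\tilde\mu\rangle_P$. Lipschitz functions are dense in $L^2$, so $\norm{\nu_n-\nu^*}_P\to0$ by Assumption \ref{as:sieve}(b). Hence $n^{-1/2}\sum_i(\nu_n-\nu^*)(Z_i)\e_i\to0$ in mean square, and $\sigma_n^2\to\E[\nu^*(Z)^2\e^2]$. Lemma \ref{lem:clt} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:V}]
\emph{Step 1: the variance.} By \eqref{eq:norms} and the definition of $\nu_n^*$,
\[
\sigma_{V,n}\asymp\norm{\nu_n^*}_P\asymp\max_{a=0,1}\ \sup_{0\ne g\in\cS_a}\frac{|L[g]|}{\norm g_2}.
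\]
By \eqref{eq:band} and \eqref{eq:sieve}, this is at most $C\sqrt J$.

For the lower bound, we first check that
\[
\kappa:=L[\bar w]=\lim_{t\downarrow0}\frac1{2t}\int_{B_t}w^2\,dx>0 .
\]
Since $\nabla h_0(x_0)\neq0$, there is a small closed rectangle in $T$ around $x_0$ on which $w^2\ge c$, and such that $h_0$ is positive on one face and negative on the opposite face. For small $t$, each axis-parallel segment joining these faces meets $B_t$ in length at least $2t/\norm{\nabla h_0}_\infty$. Fubini's theorem gives $\kappa>0$.

Now let $A$ be a constant, put $\delta:=A/J$, and take $n$ so large that $\delta\le\min(t_0,1)$. The tent function
\[
u:=\bar w\,\bigl[1-|h_0|/\delta\bigr]_+
\]
satisfies, with $C$ independent of $A$,
\[
L[u]=\kappa,\qquad\norm{\nabla u}_\infty\le C/\delta,\qquad\norm u_2^2\le C\delta .
\]
The equality follows from \eqref{eq:band} and Lemma \ref{lem:band}, because $|u-\bar w|\le Ct/\delta$ on $B_t$. The last bound holds because $u$ is bounded and vanishes off $B_\delta$. Take $u_n\in\cS_1$ from Assumption \ref{as:sieve}(b). Then
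\[
|L[u_n]-\kappa|\le C\norm{u_n-u}_\infty\le C/A,\qquad\norm{u_n}_2^2\le CA/J .
\]
Fix $A$ so large that $L[u_n]\ge\kappa/2$. Then $L[u_n]/\norm{u_n}_2\ge c\sqrt J$. Hence $\sigma_{V,n}^2\asymp J=K^{1/d}$, that is, $\sigma_{V,n}/\sqrt n\asymp r_n$.

\emph{Step 2: the remainder.} Put $e_a:=\hat\mu(\cdot,a)-\mu_0(\cdot,a)$. By Assumption \ref{as:sieve}(b), $\cS_a$ contains the constants, so the residuals in arm $a$ sum to zero. The average of $e_a(X_i)$ over that arm therefore equals the average $\bar\e_a$ of its errors, which is $O_p(n^{-1/2})$. It follows that $\norm{e_a}_\infty\le|\bar\e_a|+\sqrt d\,\norm{\nabla e_a}_\infty$. Multiply by $2\norm{e_a}_\infty$ and use $2xy\le x^2+y^2$ to get
\[
\norm{e_a}_\infty^2\le\bar\e_a^{\,2}+2\sqrt d\,\norm{e_a}_\infty\norm{\nabla e_a}_\infty=o_p(r_n),
\]
by Assumption \ref{as:rate}(b). Since $r_n\to0$, we have $\norm{\hat h-h_0}_\infty\le t_0$ with probability tending to one. Then \eqref{eq:rem}, the last display and Assumption \ref{as:rate}(b) give
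\[
V(\hat h)-V(h_0)=L[\hat h-h_0]+o_p(r_n).
\]

\emph{Step 3: the linear term.} Split $\hat\mu-\mu_0=(\hat\mu-\tilde\mu)+(\tilde\mu-\mu_0)$. The first part lies in $\cS$. By \eqref{eq:band} and Assumption \ref{as:rate}(a), the second contributes at most $C\norm{\tilde\mu-\mu_0}_\infty=o_p(r_n)$ to $L[\hat h-h_0]$. Thus
\[
V(\hat h)-V(h_0)=\langle\nu_n^*,\hat\mu-\tilde\mu\rangle_P+o_p(r_n).
\]
Divide by $\sigma_{V,n}/\sqrt n\asymp r_n$ and apply Lemma \ref{lem:clt}.
\end{proof}

\section{Verification for B-Splines}\label{app:spline}

Let $\psi=(\psi_k)$ be the B-spline basis of $\cS_a$. We use the following standard properties \citep[Chapters 4 and 12]{Schumaker}. The $\psi_k$ are nonnegative and sum to one. Each is supported on a block of boundedly many adjacent knot cells. For every coefficient vector $\gamma$, $K\norm{\gamma'\psi}_2^2\asymp\norm\gamma^2$. A function that is H\"older smooth of order $s$ lies within $O(J^{-s})$ of $\cS_a$ in the supremum norm.

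\begin{proof}[Proof of Lemma \ref{lem:spline}]
A univariate spline is a polynomial of fixed degree on intervals of length $\asymp1/J$. This gives Assumption \ref{as:sieve}(a), and with it \eqref{eq:gram}, whose proof did not use Assumption \ref{as:sieve}(b).

Let $Q$ be a measure on $\cX$ for which $G:=K\int\psi\psi'\,dQ$ has its spectrum in a fixed interval $[c_1,c_2]\subset(0,\infty)$. Expand
\[
G^{-1}=c_2^{-1}\sum_{j\ge0}(I-G/c_2)^j .
\]
The $j$th power has spectral norm at most $\rho^j$, where $\rho:=1-c_1/c_2<1$. By locality it has $O((j+1)^d)$ nonzero entries in each row. Its absolute row sums are thus $O((j+1)^{d/2}\rho^j)$, so those of $G^{-1}$ are bounded. Also, $K\int\psi_k\,dQ=\sum_lG_{kl}\le C$. The $L^2(Q)$ projection $\Pi_Qu=\psi'G^{-1}K\int\psi u\,dQ$ therefore satisfies $\norm{\Pi_Qu}_\infty\le C\norm u_\infty$. Since $\Pi_Q$ fixes $\cS_a$,
\[
\norm{\Pi_Qu-u}_\infty\le C\inf_{g\in\cS_a}\norm{g-u}_\infty .
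\]

First let $Q$ be Lebesgue measure and $u$ be Lipschitz. Choosing $g=\sum_ku(\xi_k)\psi_k$, with $\xi_k$ in the support of $\psi_k$, bounds the infimum by $C\norm{\nabla u}_\infty/J$. Since $\norm{\Pi_Qu}_2\le\norm u_2$, Assumption \ref{as:sieve}(b) holds with $u_n=\Pi_Qu$.

Next let $Q=n^{-1}\sum_i\ind\{D_i=a\}\delta_{X_i}$. By \eqref{eq:norms} and \eqref{eq:gram}, the condition on the spectrum holds with probability tending to one. On that event $\tilde\mu(\cdot,a)=\Pi_Q\mu_0(\cdot,a)$, and so $\norm{\tilde\mu-\mu_0}_\infty=O_p(J^{-s})$.
\end{proof}

\end{document}
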